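# On the Upper Tail of the Weight and Stopping Set Distribution of Regular LDPC Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the probability that a code from the $(l,r)$-regular LDPC ensemble without parallel edges has at least $e^{ny}$ codewords of a given even linear weight, or at least $e^{ny}$ stopping sets of a given linear size. For fixed $l\ge2$, $r\ge3$ and $y$ below the largest possible exponent, it equals $n^{-nJ+o(n)}$, where $J$ solves a finite-dimensional optimization problem. The proof computes the moments of order $\ln n$. For $l\le r$ and codewords of relative weight at most $1/2$, we reduce $J$ to a scalar formula, which is positive exactly above the concave envelope of the average exponent. For $l\le r$ we also show that the parity-check matrix has at least $d$ redundant rows with probability $n^{-(r-1)d+o(n)}$, for every feasible $d$.

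## 1 Introduction

Let $N(G,w)$ be the number of codewords of weight $w$ in a code $G$ of length $n$ from the $(l,r)$-regular ensemble. The exponent of its average is known [1, 2]:

$$W_{\rm com}(\omega)=lW_1(\omega)-(l-1)h(\omega),\qquad W_1(\omega)=\inf_{z>0}\Big[\frac1r\ln p(z)-\omega\ln z\Big].\tag{1}$$

Here $\omega=w/n$, $h$ is the binary entropy function, and $p(z)=((1+z)^r+(1-z)^r)/2$. For stopping sets, $p$ is replaced by $\beta(z)=(1+z)^r-rz$ [3].

Rathi [4] computed the variance of both distributions, subject to conditions on a system of polynomial equations. He deduced a lower bound on the fraction of codes that are close to the average. Barak and Burshtein [5] also used the second moment, and Goldenberg and Burshtein [6] applied Rathi's bound to error exponents.

We ask about the codes that these estimates leave out. *How many codes have exponentially more codewords, or stopping sets, than the average?* The upper bounds that we know of come from Markov's or Chebyshev's inequality and are at best $e^{-cn}$. This includes the bound of [7] on the probability that the rate exceeds the design rate. Since the ensemble contains $n^{\Theta(n)}$ codes, such bounds do not even distinguish $e^{-cn}$ from $n^{-cn}$.

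We answer the question on the scale $n\ln n$, for graphs without parallel edges. Let $K_{r,l}$ be the graph with $r$ variable nodes, all joined to the same $l$ check nodes. A disjoint union of copies of $K_{r,l}$ has exponent $W_1$, and no code has a larger one. Let $\widehat W$ be the concave envelope of $W_{\rm com}$ on $[0,1/2]$, and put

$$\kappa=\frac{(l-1)(r-1)}{r}.$$

Suppose that $2\le l\le r$, $r\ge3$, $0<\omega\le1/2$ and $y<W_1(\omega)$. We show that for even $w=\omega n+O(1)$,

$$\mathrm P\big(N(G,w)\ge e^{ny}\big)=n^{-\kappa\alpha n}\,e^{O(n\ln\ln n)},\tag{2}$$

where $\alpha$ is the least number in $[0,1]$ for which $y$ is at most

$$U_\alpha(\omega)=\max\big\{(1-\alpha)\widehat W(\omega_0)+\alpha W_1(\omega_1):\ \omega_0,\omega_1\in[0,\tfrac12],\ (1-\alpha)\omega_0+\alpha\omega_1=\omega\big\}.$$

Thus the tail is superexponential exactly above $\widehat W$. On this scale, nothing is cheaper than devoting a fraction $\alpha$ of the graph to copies of $K_{r,l}$. Under the same assumptions on the degrees, the parity-check matrix has at least $d$ redundant rows with probability $n^{-(r-1)d}e^{O(n\ln\ln n)}$, for $0\le d\le(l-1)n/r$.

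Equation (2) is a case of a formula that holds for all $l\ge2$, $r\ge3$, all interior relative weights, and stopping sets as well (Theorem 3.2). It involves one subensemble for each partition of the $r$ sockets of a check node. For (2), only the two extreme partitions matter. For stopping sets of large-degree ensembles, we show that intermediate partitions can be cheaper by an arbitrarily large factor.

The closest earlier result that we know is that of van der Hoorn, Lippner and Mossel [8]. They showed that the cheapest way for a regular graph of fixed degree to contain linearly many triangles, on the scale $n\ln n$, is to contain disjoint cliques. Triangles are local and can be tracked edge by edge. The number of codewords is global, and it can be inflated by subgraphs of unbounded size.

We therefore use high moments, which are a standard tool for upper tails [9] and were studied for dense random codes in [10]. Our moment bound is a maximum over partitions of tensor norms, and in this it resembles Latała's bound for Gaussian chaos [11]. Multiplicativity of norms was used for second moments in [12]. The proof adapts three further ideas: Shearer's inequality [13], pinning [14], and planting in a random subset as in the proof of the spread lemma in [15].

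Section 2 describes the ensembles and states the moment bound. Section 3 derives the general tail formula and specializes it to codewords. Section 4 treats stopping sets, and Section 5 is a discussion. The moment bound, which is the main step, is proved in the appendix.

## 2 Preliminaries

Logarithms are natural, and $H$, $I$ and $D$ denote entropy, mutual information and relative entropy. Implied constants depend on the degrees and on other parameters that are held fixed.

### 2.1 LDPC Ensembles

Let $l,r\ge2$, let $r$ divide $n$, and put $m=nl/r$. A graph in $\mathbb G(n,l,r)$ is an $m\times r$ array $(v_{a,i})$ in which each element of $[n]$ occurs exactly $l$ times and no row has a repeated entry. Row $a$ lists the neighbors of check node $a$.

We choose $G$ uniformly. The parity-check matrix is then uniform among $0/1$ matrices with column sums $l$ and row sums $r$. This is the ensemble of [4] conditioned on having no parallel edges, an event whose probability is bounded away from zero.

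Let $\mathcal A\subset\{0,1\}^r$ be either the set of words of even weight or the set of words of weight different from one. An *$\mathcal A$-word* of $G$ is a vector $\sigma\in\{0,1\}^n$ whose restriction to every row lies in $\mathcal A$. It is a codeword in the first case and a stopping set in the second.

Let $\pi$ be a partition of $[r]$ into $|\pi|$ blocks. We write $\hat0$ for the partition into singletons and $\hat1$ for the partition with one block. For a random vector $Y$ with values in $\mathcal A$, whose restriction to a block $B$ is $Y_B$, define

$$\omega(Y)=\frac{\mathbb E|Y|}{r},\qquad F_\pi(Y)=\frac lrH(Y)-\frac{l-1}{r}\sum_{B\in\pi}H(Y_B),\qquad c_\pi=\frac{l-1}{r}(r-|\pi|).$$

Note that $c_{\hat0}=0$ and $c_{\hat1}=\kappa$.

Split $rt$ variables into $r$ fixed groups of size $t$. Let $\mathbb G_\pi(t)\subset\mathbb G(rt,l,r)$ consist of the arrays with two properties. First, column $i$ uses only group $i$. Second, columns in the same block of $\pi$ divide the rows into the same $t$ sets of size $l$. Each block $B$ then contributes $t$ classes of $|B|$ *twins*, that is, variables with identical neighborhoods. The graphs in $\mathbb G_{\hat1}(t)$ are unions of copies of $K_{r,l}$.

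**Lemma 2.1** [Twin Subensembles] We have $|\mathbb G_\pi(t)|=t^{(l-c_\pi)rt}e^{O(t)}$. Suppose that all probabilities of $Y\in\mathcal A$ are multiples of $1/t$. Then the average number of $\mathcal A$-words of weight $rt\,\omega(Y)$ over $\mathbb G_\pi(t)$ is at least $(t+1)^{-O(1)}e^{rtF_\pi(Y)}$.

*Proof.* The size of $\mathbb G_\pi(t)$ is $\big((lt)!/(l!^t\,t!)\big)^{|\pi|}\,t!^{\,r}$, and Stirling's formula gives the first claim.

Condition on the twin classes. For each block, the rows are assigned to its classes by a uniform $l$-to-one map, independently of the other blocks. Consider the words for which the classes of each block $B$ have the type of $Y_B$. Up to polynomial factors there are $\exp(t\sum_BH(Y_B))$ such words.

For each of them, the sequence read along the rows in block $B$ is uniform in its type class. Hence the rows have the joint type of $Y$ with probability $\exp(lt[H(Y)-\sum_BH(Y_B)])$, again up to polynomial factors. Multiplying the two estimates gives the second claim. □

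Since $|\mathbb G_{\hat0}(n/r)|\le|\mathbb G(n,l,r)|\le n^{nl}$, it follows that

$$|\mathbb G(n,l,r)|=n^{nl}e^{O(n)}.\tag{3}$$

### 2.2 High Moment Method

For a finite alphabet $Q$ and a function $\Psi:Q^r\to[0,\infty)$, let

$$Z_\Psi(G)=\sum_{\sigma\in Q^n}\prod_{a=1}^m\Psi(\sigma_{v_{a,1}},\dots,\sigma_{v_{a,r}}).$$

Then $Z_\Psi^k=Z_{\Psi^{\otimes k}}$, where the tensor power is a function on $(Q^k)^r$. Put $\theta=1-1/l$ and define

$$\|\Psi\|_\pi=\max_{(q_B)}\sum_{\xi\in Q^r}\Psi(\xi)\prod_{B\in\pi}q_B(\xi_B)^\theta,$$

where each $q_B$ ranges over the probability distributions on $Q^B$.

**Lemma 2.2** [Partition Norms]

1. $\ln\|\Psi\|_\pi=\max_Y\big[\mathbb E\ln\Psi(Y)+H(Y)-\theta\sum_BH(Y_B)\big]$. For a maximizer $Y$, the laws $q_B$ of the $Y_B$ attain $\|\Psi\|_\pi$, and the law of $Y$ is proportional to $\Psi\prod_Bq_B^\theta$.
2. $\|\Psi\otimes\Psi'\|_\pi=\|\Psi\|_\pi\|\Psi'\|_\pi$.
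3. The constant function $1$ on $[n]^r$ has norm $n^{r/l}$.

*Proof.* For part 1, maximize $\mathbb E\ln\Psi(Y)+H(Y)+\theta\sum_B\mathbb E\ln q_B(Y_B)$ over $Y$ and $(q_B)$, in both orders.

For part 2, write $q_B(\xi_B,\xi'_B)=q_B(\xi_B)q_B(\xi'_B|\xi_B)$ and sum over $\xi'$ first. This gives an upper bound, which product distributions attain.

For part 3, concavity shows that the uniform distributions are optimal. □

**Theorem 2.3** [Moment Bound] Fix $l,r\ge2$ and $C>0$. Uniformly over all alphabets with $|Q|\le n^C$ and all $\Psi\ge0$,

$$\mathbb E[Z_\Psi(G)]\le e^{O(n\ln\ln n)}\max_\pi\ n^{-c_\pi n}\,\|\Psi\|_\pi^m .$$

The proof is in the appendix. Because the alphabet may have polynomial size, the theorem controls moments of order $O(\ln n)$.

## 3 Moment Calculations for Weight Distribution

From now on $l\ge2$ and $r\ge3$. Lemma 3.1 and Theorem 3.2 are proved for both choices of $\mathcal A$. In them, $N(G,w)$ counts the $\mathcal A$-words of weight $w$, and $W_1$ is defined by (1) with the weight enumerator of $\mathcal A$. Equivalently,

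$$W_1(\omega)=\frac1r\max\{H(Y):\omega(Y)=\omega\}.$$

The maximizing $Y$ is unique and exchangeable. It satisfies $F_{\hat1}(Y)=W_1(\omega)$ and $F_{\hat0}(Y)=W_{\rm com}(\omega)$.

For $x>0$ let

$$A_G(x)=\sum_wN(G,w)x^w,\qquad\Phi_\pi(x)=\max_Y\big[F_\pi(Y)+\omega(Y)\ln x\big].$$

**Lemma 3.1** [Moments of Logarithmic Order] For fixed $x,\gamma>0$ and $k=\lceil\gamma\ln n\rceil$,

$$\ln\mathbb E[A_G(x)^k]=n\ln n\,\max_\pi\big[\gamma\Phi_\pi(x)-c_\pi\big]+O(n\ln\ln n).$$

*Proof.* We have $A_G(x)=Z_\psi(G)$ for $\psi(\xi)=\mathbf 1_{\mathcal A}(\xi)x^{|\xi|/l}$. By Lemma 2.2, $\|\psi^{\otimes k}\|_\pi^m=e^{nk\Phi_\pi(x)}$, so Theorem 2.3 gives the upper bound.

For the lower bound, restrict to $\mathbb G_\pi(n/r)$, which has probability $n^{-c_\pi n}e^{O(n)}$. Apply Jensen's inequality and Lemma 2.1, after rounding the law of an optimal $Y$. □

Let $\mathcal K\subset\mathbb R^3$ be the convex hull of all points $(\omega(Y),F_\pi(Y),c_\pi)$. It is compact. Define

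$$J(\omega,y)=\min\{c:\ (\omega,f,c)\in\mathcal K\text{ for some }f\ge y\}.\tag{4}$$

This function is convex, and it is nondecreasing in $y$. Put $\bar\omega=\max_{\xi\in\mathcal A}|\xi|/r$. Since $F_\pi\le F_{\hat1}$, the function $J$ is finite exactly when $0\le\omega\le\bar\omega$ and $y\le W_1(\omega)$.

Larger values of $y$ cannot occur. Indeed, Shearer's inequality for a uniformly chosen $\mathcal A$-word of weight $w$ gives $N(G,w)\le e^{nW_1(w/n)}$ for every $G$.

**Theorem 3.2** [Upper Tail] Let $l\ge2$, $r\ge3$, $0<\omega<\bar\omega$ and $y<W_1(\omega)$. Let $w=\omega n+O(1)$, with $w$ even in the case of codewords. Then

$$n^{-nJ(\omega,y)}e^{-O(n)}\le\mathrm P\big(N(G,w)\ge e^{ny}\big)\le n^{-nJ(\omega,y)}e^{O(n\ln\ln n)}.$$

*Proof.* Write $J=J(\omega,y)$. The point $(\omega,y)$ is interior to the domain of (4). Hence the function has a subgradient $(\mu,\gamma)$ there, with $\gamma\ge0$, and it is Lipschitz nearby.

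*Upper bound.* We may assume $J>0$. For every $\pi$ and $Y$,

$$c_\pi\ge J+\mu(\omega(Y)-\omega)+\gamma(F_\pi(Y)-y).$$

Taking $\pi=\hat0$ and $\omega(Y)=\omega$ shows that $\gamma>0$. With $x=e^{\mu/\gamma}$ we obtain

$$\gamma\Phi_\pi(x)-c_\pi\le\gamma(y+\omega\ln x)-J\quad\text{for all }\pi.$$

The event in question implies $A_G(x)\ge e^{ny}x^w$. Markov's inequality for $A_G(x)^k$ and Lemma 3.1 now give the bound.

*Lower bound.* Put $y'=y+n^{-1/2}$, so that $J(\omega,y')=J+O(n^{-1/2})$. By Carathéodory's theorem, a point attaining $J(\omega,y')$ is a convex combination, with weights $\alpha_j$, of the points of four pairs $(\pi_j,Y_j)$.

Let $t_0$ be a large constant and put $t_j=\lfloor\alpha_j(n/r-t_0)\rfloor$. Discard any $j$ with $t_j=0$, and round the law of each remaining $Y_j$ to multiples of $1/t_j$. The rounding changes $t_j\omega(Y_j)$ by $O(1)$ and $t_jF_{\pi_j}(Y_j)$ by $O(\ln n)$.

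Let $\mathcal F$ consist of the disjoint unions, on fixed sets of nodes, of one graph from each $\mathbb G_{\pi_j}(t_j)$ and of $t_0+O(1)$ copies of $K_{r,l}$ on the remaining nodes. For $t\le n$ we have $t^t=n^te^{O(n)}$. Hence Lemma 2.1 and (3) give $\mathrm P(\mathcal F)\ge n^{-nJ}e^{-O(n)}$.

The words supplied by Lemma 2.1 have total weight $w-\omega rt_0+O(1)$, where the implied constant does not depend on $t_0$. This weight is even in the case of codewords. Since $0<\omega<\bar\omega$, the copies of $K_{r,l}$ can supply exactly the missing weight when $t_0$ is large. Therefore

$$\mathbb E[N(G,w)\mid\mathcal F]\ge e^{ny'-O(\ln n)}\ge2e^{ny}.$$

As $N(G,w)\le2^n$, a fraction at least $e^{ny}2^{-n}$ of $\mathcal F$ satisfies $N(G,w)\ge e^{ny}$. □

For the rest of this section we consider codewords and assume $l\le r$. For $g\ge1$ and $0<x\le1$, put

$$W_g=gW_1-(g-1)h,\qquad\phi_g(x)=\max_{0\le\omega\le1/2}\big[W_g(\omega)+\omega\ln x\big].$$

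Thus $W_l=W_{\rm com}$ and $\phi_1(x)=\frac1r\ln p(x)$. We need three elementary facts.

- The function $g\mapsto\phi_g(x)$ is convex, being a maximum of affine functions.
- We have $\phi_l(x)<\phi_1(x)$. This is because $W_1<h$ on $(0,1/2]$, while $W_l(0)=0<\phi_1(x)$.
- Both $W_1$ and $W_l$ are maximal at $1/2$. For $W_1$ this is clear. An even-weight word is determined by $r-1$ of its coordinates, so $W_r\le0=W_r(1/2)$. Finally, $W_l$ is a convex combination of $W_1$ and $W_r$.

**Lemma 3.3** [Critical Moment] Fix $0<x\le1$. Put $\gamma=\kappa/(\phi_1(x)-\phi_l(x))$ and $k=\lceil\gamma\ln n\rceil$. Then

$$\mathbb E[A_G(x)^k]\le\exp\big(nk\phi_l(x)+O(n\ln\ln n)\big).$$

*Proof.* Expanding each parity check in characters gives

$$A_G(x)=\sum_{\eta\in\{\pm1\}^m}\prod_{v=1}^n2^{-l/r}\Big(1+x\prod_{a\ni v}\eta_a\Big).$$

This is $Z_\psi$ for the transposed graph, with the nonnegative symmetric function $\psi(\eta)=2^{-l/r}(1+x\eta_1\cdots\eta_l)$. The transposed matrix is uniform in the ensemble with $l$ and $r$ exchanged. We apply Theorem 2.3 there, so partitions are now partitions of $[l]$, and the exponent in the norm is $1-1/r$.

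We claim that $\ln\|\psi\|_\pi\le\phi_g(x)$, where $g=|\pi|$. Given $(q_B)$, put $f_B=(2^{|B|}q_B)^{1-1/r}$ and $\chi_B=\prod_{i\in B}\eta_i$. With expectations over uniform signs, let $a_B=\mathbb Ef_B$ and $b_B=|\mathbb Ef_B\chi_B|\le a_B$. The sum defining the norm is at most $\prod a_B+x\prod b_B$. Since $\mathbb Ef_B^{r/(r-1)}=1$, Hölder's inequality gives

$$a_B+zb_B\le p(z)^{1/r}\qquad(0<z\le1).$$

Recall that $\ln(u+v)\ge h(\omega)+(1-\omega)\ln u+\omega\ln v$, with equality when $\omega=v/(u+v)$. For $\omega\le1/2$, the infimum in (1) may be restricted to $z\le1$. Consequently

$$(1-\omega)\ln a_B+\omega\ln b_B\le W_1(\omega)-h(\omega).$$

Choose $\omega=x\prod b_B/(\prod a_B+x\prod b_B)$, which is at most $1/2$. Then

$$\ln\Big(\prod a_B+x\prod b_B\Big)\le h(\omega)+\omega\ln x+g\big(W_1(\omega)-h(\omega)\big)\le\phi_g(x).$$

This proves the claim. Theorem 2.3 now yields

$$\mathbb E[A_G(x)^k]\le e^{O(n\ln\ln n)}\max_{1\le g\le l}n^{-(1-1/r)(l-g)n}e^{nk\phi_g(x)}.$$

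By convexity in $g$,

$$\gamma\big(\phi_g(x)-\phi_l(x)\big)\le\kappa\,\frac{l-g}{l-1}=\Big(1-\frac1r\Big)(l-g).$$

So every term of the maximum is at most $e^{nk\phi_l(x)+O(n)}$. □

**Theorem 3.4** [Upper Tail of the Weight Distribution] Let $2\le l\le r$, $r\ge3$, $0<\omega\le1/2$ and $y<W_1(\omega)$. Then $J(\omega,y)=\kappa\alpha$, where

$$\alpha=\sup_{0<x\le1}\frac{\big(y+\omega\ln x-\phi_l(x)\big)^+}{\phi_1(x)-\phi_l(x)}.\tag{5}$$

This is the number $\alpha$ in (2). It is positive exactly when $y>\widehat W(\omega)$.

*Proof.* For each $x\le1$, Lemma 3.3 and Markov's inequality bound the probability in Theorem 3.2 by

$$\exp\big(-nk[y+\omega\ln x-\phi_l(x)]+O(n\ln\ln n)\big).$$

Comparison with the lower bound of that theorem gives $J\ge\kappa\alpha$.

For $a\in[0,1]$, the function $U_a$ is concave, continuous and nondecreasing on $[0,1/2]$. Moreover,

$$\max_{\omega'}\big[U_a(\omega')+\omega'\ln x\big]=(1-a)\phi_l(x)+a\phi_1(x).$$

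Legendre duality gives

$$U_a(\omega)=\inf_{0<x\le1}\big[(1-a)\phi_l(x)+a\phi_1(x)-\omega\ln x\big].$$

So (5) is the least $a$ with $U_a(\omega)\ge y$, and it is at most $1$ because $U_1=W_1$.

The set $\mathcal K$ contains all points $(\omega_0,\widehat W(\omega_0),0)$ and $(\omega_1,W_1(\omega_1),\kappa)$. It therefore contains $(\omega,U_\alpha(\omega),\kappa\alpha)$, which gives $J\le\kappa\alpha$. The last assertion follows from $U_0=\widehat W$. □

A regular matrix has rank at least $n/r$, so it has at most $(l-1)n/r$ redundant rows. The next result covers this whole range.

**Corollary 3.5** [Redundant Checks] Let $2\le l\le r$ and $r\ge3$. Uniformly over integers $0\le d\le(l-1)n/r$, the rank of the parity-check matrix, over $\mathrm{GF}(2)$ or over $\mathbb R$, satisfies

$$\mathrm P(\mathrm{rank}\le m-d)=n^{-(r-1)d}\,e^{O(n\ln\ln n)}.$$

*Proof.* At $x=1$ we have $\phi_l=(1-l/r)\ln2$ and $\phi_1=(1-1/r)\ln2$, so $\gamma=(r-1)/\ln2$. If the binary rank is at most $m-d$, then $A_G(1)\ge2^de^{n\phi_l(1)}$. Lemma 3.3 gives the upper bound. It carries over to the real rank, which is at least the binary rank.

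For the lower bound, put $t=\lceil d/(l-1)\rceil$. Take the disjoint unions of a graph in $\mathbb G_{\hat1}(t)$ and a graph in $\mathbb G_{\hat0}(n/r-t)$. They have at least $d$ repeated rows, and their total probability is $n^{-\kappa rt}e^{O(n)}=n^{-(r-1)d}e^{O(n)}$. □

## 4 Moment Calculations for Stopping Set Distribution

Now let $\mathcal A$ be the set of words of weight different from one. We write $s$ for $\omega$, and $W_1$ and $W_{\rm com}$ are defined with $\beta$. Theorem 3.2 gives the upper tail for every $0<s<1$. The tail is superexponential exactly above

$$W^\circ(s)=\max\{f:(s,f,0)\in\mathcal K\}\ge W_{\rm com}(s).$$

For large check degree, we first show that this threshold is the ensemble average, except possibly at small sizes.

**Lemma 4.1** [Threshold] There is an $r_0$ such that $W^\circ(s)=W_{\rm com}(s)$ whenever $r\ge r_0$, $2\le l\le r$ and $9(\ln r)/r\le s<1$.

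*Proof.* Fix $x$ with $\rho=x/(1+x)\ge8(\ln r)/r$, and let $\nu$ be the law of $r$ independent Bernoulli($\rho$) variables. Let $Y$ attain $\Phi_{\hat0}(x)$. Put $s_i=\mathbb EY_i$, and let $d_i$ be the divergence of Bernoulli($s_i$) from Bernoulli($\rho$). Then

$$r\Phi_{\hat0}(x)=r\ln(1+x)-lD(Y\|\nu)+(l-1)\sum_id_i\le r\ln(1+x)-\sum_id_i.$$

Using $\nu(\cdot\mid\mathcal A)$ as a trial law gives $\sum_id_i\le-l\ln\nu(\mathcal A)\le4r^{-6}$ for large $r$. By Pinsker's inequality, $|s_i-\rho|\le2r^{-3}$.

By Lemma 2.2, $Y$ is a vector of independent bits with odds $z_i=x^{1/l}(s_i/(1-s_i))^\theta$, conditioned to lie in $\mathcal A$. Before conditioning, bit $i$ has success probability between $\rho$ and $s_i$, hence at least $7(\ln r)/r$.

Let $P_{0,i}$ and $P_{1,i}$ be the probabilities that the unconditioned bits other than $i$ contain no ones and exactly one one, respectively. Put $u_i=(1-P_{0,i})/(1-P_{1,i})$. Optimizing the norm over $q_i$ alone gives $s_i/(1-s_i)=xu_i^l$. In particular $z_i$ is finite, and

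$$\ln z_i=\ln x+(l-1)\ln u_i.\tag{6}$$

Consider the convex region of vectors $(\ln z_j)$ where all success probabilities are at least $7(\ln r)/r$. There $P_{0,i}$ and $P_{1,i}$ are at most $2r^{-6}$. So are the absolute values of their derivatives in each $\ln z_j$, since the logarithmic derivative of the probability of each outcome lies in $[-1,1]$. The right side of (6) therefore has Lipschitz constant less than $1$ in the maximum norm.

It follows that the maximizing law is unique. It is therefore exchangeable and continuous in $x$. Its mean $\omega(Y)$ is within $2r^{-3}$ of $\rho$, and it tends to $1$ as $x\to\infty$. So each $s$ in the stated range equals $\omega(Y)$ for some $x$. For this $x$,

$$W^\circ(s)\le\Phi_{\hat0}(x)-s\ln x=F_{\hat0}(Y)\le W_{\rm com}(s).\qquad\square$$

Above the threshold, the two distributions behave differently. Let $J_{\rm ext}$ be defined by (4) using only the partitions $\hat0$ and $\hat1$. In the setting of Theorem 3.4, the proof shows that $J=J_{\rm ext}$. This fails for stopping sets.

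**Lemma 4.2** [Intermediate Partitions] For every $\epsilon\in(0,1)$ there is an $l_0$ with the following property. Whenever $l_0\le l\le r$, there are $s\in(0,1)$ and $y<W_1(s)$ such that

$$J(s,y)\le\epsilon\kappa\quad\text{and}\quad J_{\rm ext}(s,y)\ge(1-\epsilon)\kappa.$$

*Proof.* Choose $\lambda\ge2/\epsilon$ so that a Poisson($\epsilon\lambda$) variable is at least $2$ with probability greater than $1/2$. Put $x=\lambda/r$, and let $\nu$ be the product Bernoulli law with odds $x$.

Let $\pi$ have one block of size $\lfloor\epsilon r\rfloor$, with all other blocks singletons. Let $Y$ have the law $\nu$ conditioned on at least two ones in the large block. The blocks of $Y$ are independent, so $F_\pi(Y)=H(Y)/r$.

Take $s=\omega(Y)$ and $y=H(Y)/r$. Then $J(s,y)\le c_\pi\le\epsilon\kappa$. Also $y<W_1(s)$, because the maximum entropy law charges the zero word and $Y$ does not. For large $r$,

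$$r(y+s\ln x)\ge r\ln(1+x)-\ln2\ge\lambda-1.\tag{7}$$

We have $r\Phi_{\hat1}(x)=\ln\beta(x)\le\lambda$. We claim that $r\Phi_{\hat0}(x)\le1$ for large $l$.

Let $Y'\in\mathcal A$ have means $s_i$, and let $P_1$ be the probability that independent bits with these means contain exactly one one. The divergence of $Y'$ from this product law is at least $-\ln(1-P_1)\ge P_1$. Using $h(s_i)\le s_i\ln(e/s_i)$, we get

$$r\big(F_{\hat0}(Y')+\omega(Y')\ln x\big)\le f-lP_1,\qquad f=\sum_is_i\ln\frac{e\lambda}{rs_i}.$$

Each term of $f$ is at most $\lambda/r$, so $f\le\lambda$. It remains to treat the case $f>1$.

With $u=\sum s_i$, Jensen's inequality gives $f\le u\ln(e\lambda/u)$. Hence $u_0\le u\le e\lambda$ for some $u_0=u_0(\lambda)>0$. For large $r$ all $s_i$ are at most $1/2$, since a term with $s_i>1/2$ would be less than $-\lambda$. Thus $P_1\ge u\prod(1-s_i)\ge u_0e^{-2e\lambda}$, and $f-lP_1\le0$ for large $l$. This proves the claim.

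Consider a convex combination that attains $J_{\rm ext}(s,y)$ and has total weight $\alpha$ on $\hat1$. By (7), $\lambda-1\le\alpha\lambda+1$. Hence $\alpha\ge1-\epsilon$. □

## 5 Discussion

Let $3\le l<r$ and $0<\omega\le1/2$. The results of Section 3, together with Markov's inequality and the known first moment, give the following picture for even weights.

| Range of $y$ | $\mathrm P(N(G,w)\ge e^{ny})$ |
|---|---|
| $W_{\rm com}(\omega)<y<\widehat W(\omega)$ | $e^{-\Theta(n)}$ |
| $\widehat W(\omega)<y<W_1(\omega)$ | $n^{-\kappa\alpha n+o(n)}$, with $\alpha>0$ given by (5) |
| $y>W_1(\omega)$ | $0$ for large $n$ |

The first range is nonempty for small $\omega$, where $W_{\rm com}<0<\widehat W$. It is empty near $1/2$, because $W_{\rm com}\le\frac{r-l}{r-1}W_1$ with equality at $1/2$, which makes $1/2$ a unique nondegenerate maximum. For example, the rate of a $(3,6)$-regular code exceeds $1/2+\epsilon$ with probability $n^{-5\epsilon n+o(n)}$ for $0<\epsilon<1/3$.

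The upper bounds survive severe conditioning. Take any family containing a fraction $n^{-\kappa an}$ of the ensemble, with $0\le a<1$. For each fixed $\omega\le1/2$, almost all of its codes have exponent at most $U_a(\omega)+o(1)$, however the family is defined.

We have not determined the constant in the first row of the table, nor the lower tail. Our constructions use cycles of length four, so for ensembles expurgated to larger girth only the upper bounds remain. The exclusion of parallel edges is also a real restriction on this scale, since linearly many double edges change the row and column weights of the parity-check matrix.

## 6 Appendix

We prove Theorem 2.3. We may assume that $\sum_GZ_\Psi(G)>0$. Choose a pair $(\sigma,G)$ with probability proportional to $\prod_a\Psi(\sigma_{v_{a,1}},\dots,\sigma_{v_{a,r}})$. Let $V=(V_1,\dots,V_r)$ be the first row of $G$, and put $X_i=(V_i,\sigma_{V_i})$.

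Given $\sigma$, the rows are exchangeable. Therefore

$$\ln\sum_GZ_\Psi(G)=H(\sigma,G)+m\,\mathbb E\ln\Psi(\sigma_V)\le H(\sigma)+mH(X|\sigma)+m\,\mathbb E\ln\Psi(\sigma_V).\tag{8}$$

Each variable occurs in exactly $l$ rows, so exchangeability also gives

$$\mathrm P(v\in V\mid\sigma)=l/m=r/n\qquad(v\in[n]).\tag{9}$$

We will divide $V$ into blocks that $\sigma$ ties closely together. After revealing a little side information, we bound $H(\sigma)$ from above and $I(X;\sigma)$ from below by the same sum of block entropies.

**Step 1: the partition.** Put $L=\lceil\ln n\rceil$ and $D_1=2$. For $1\le t\le r$ define

$$K_t=D_t^{r^2},\qquad\epsilon_t=\frac1{K_tL^2},\qquad D_{t+1}=\epsilon_t^{-(r+1)}.$$

The numbers $D_t$, $K_t$ and $1/\epsilon_t$ are all $L^{O(1)}$.

Given $\sigma$, let $\Gamma_t$ be the graph on $[n]$ in which $u\ne v$ are adjacent if

$$\mathrm P(u,v\in V\mid\sigma)\ge\frac{r^2}{nD_t}.$$

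By (9), the left side sums over $v\ne u$ to $r(r-1)/n$. So $\Gamma_t$ has maximum degree at most $D_t$.

Let $\mathcal B_t(\sigma)$ be the set of sequences $((u_1,\sigma_{u_1}),\dots,(u_b,\sigma_{u_b}))$ with $1\le b\le r$, where the $u_i$ are distinct and span a connected subgraph of $\Gamma_t$. A ball of radius $r-1$ has at most $D_t^r$ vertices. Hence $|\mathcal B_t(\sigma)|\le nK_t$.

The components of $\Gamma_t$ restricted to $\{V_1,\dots,V_r\}$ define a partition $\pi_t$ of $[r]$. These partitions become coarser as $t$ grows, so there is a least $T\le r$ with $\pi_T=\pi_{T+1}$. Put $\Lambda=(T,\pi_T)$. This is a function of $(\sigma,X)$ that takes $O(1)$ values. On the event $\Lambda=(t,\pi)$:

(a) $X_B\in\mathcal B_t(\sigma)$ for every $B\in\pi$;

(b) $V_i$ and $V_j$ are nonadjacent in $\Gamma_{t+1}$ whenever $i$ and $j$ lie in different blocks.

Below, $\lambda=(t,\pi)$ ranges over the values of $\Lambda$ with $p_\lambda=\mathrm P(\Lambda=\lambda)>0$. A subscript $\lambda$ on $\mathrm P$, $\mathbb E$, $H$ or $I$ means conditioning on $\Lambda=\lambda$.

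**Step 2: side information.** A *sample* is a family $R=(S_{t,j})_{t,j\le r}$ of random sets. Given $(\sigma,G)$, these sets are independent, and $S_{t,j}$ contains each element of $\mathcal B_t(\sigma)$ independently with probability $\epsilon_t$.

Each $S_{t,j}$ has expected size at most $n/L^2$ and lies in a fixed universe of size $n^{O(1)}$. Hence $H(R)=O(n/L)$.

Draw conditionally independent samples $R_1,\dots,R_L$. By the chain rule,

$$\sum_{i=1}^LI(X,\Lambda;R_i\mid R_1,\dots,R_{i-1})\le H(X,\Lambda)=O(L).$$

Fix an $i$ whose term is $O(1)$. Put $M=(R_1,\dots,R_{i-1})$ and $R=R_i$. Then

$$H(M)=O(n),\qquad I(X;R\mid M,\Lambda)=O(1).\tag{10}$$

Define

$$\Delta=\sum_{\lambda=(t,\pi)}p_\lambda\sum_{B\in\pi}\big[H_\lambda(X_B|M)-\ln n\big].$$

**Step 3: the entropy of $\sigma$.** We show that

$$\frac lmH(\sigma|M)\le\Delta+O(1).\tag{11}$$

This is a form of Shearer's inequality in which the cover may depend on $\sigma$.

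Let $\iota_v=-\ln\mathrm P(\sigma_v\mid\sigma_1,\dots,\sigma_{v-1},M)$, so that $H(\sigma|M)=\mathbb E\sum_v\iota_v$. Since $V$ and $M$ are independent given $\sigma$, (9) gives

$$\frac lmH(\sigma|M)=\mathbb E\sum_{i=1}^r\iota_{V_i}.\tag{12}$$

For any tuple $u$ of distinct variables and any tuple $\zeta$ of values,

$$\mathbb E\Big[\mathbf 1\{\sigma_u=\zeta\}\exp\Big(\sum_i\iota_{u_i}\Big)\,\Big|\,M\Big]\le1.\tag{13}$$

Indeed, the left side is a sum, over the $\sigma$ in the conditional support with $\sigma_u=\zeta$, of $\prod_{v\notin u}\mathrm P(\sigma_v\mid\sigma_{<v},M)$. Summing out the coordinates from last to first gives at most $1$.

Fix $\lambda=(t,\pi)$ and $B\in\pi$. Let $q(\cdot|M)$ be the conditional law of $X_B$ given $M$ under $\mathrm P_\lambda$, taken to be zero where it is undefined. Put

$$\Theta=n\,q(X_B|M)\exp\Big(\sum_{i\in B}\iota_{V_i}\Big).$$

By (9), $\mathrm P(V_B=u\mid\sigma,M)\le r/n$ for every $u$. Together with (13), this gives

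$$\mathbb E\,\Theta\le r\,\mathbb E\sum_{u,\zeta}q((u,\zeta)|M)\le r.$$

Since $\ln\Theta\le\Theta$, we have $p_\lambda\mathbb E_\lambda\ln\Theta\le r$. That is,

$$p_\lambda\,\mathbb E_\lambda\sum_{i\in B}\iota_{V_i}\le p_\lambda\big[H_\lambda(X_B|M)-\ln n\big]+r.$$

Summing over $B$ and $\lambda$ and using (12) proves (11).

**Step 4: the information in one row.** We show that

$$I(X;\sigma\mid M,\Lambda)\ge\Delta-O(\ln L).\tag{14}$$

Fix $\lambda=(t,\pi)$ with $\pi=\{B_1,\dots,B_g\}$. Write $\epsilon=\epsilon_t$, and let $S_j=S_{t,j}$ be the sets from the sample $R$. Under $\mathrm P_\lambda$, and given $\sigma$, the variables $X,M,S_1,\dots,S_g$ are independent. The $S_j$ are still $\epsilon$-random subsets of $\mathcal B_t(\sigma)$. Plant one block in each of them:

$$\hat S_j=S_j\cup\{X_{B_j}\}.$$

By (a), given $(\sigma,M,X)$, the vector $\hat S=(\hat S_1,\dots,\hat S_g)$ has the law of $S=(S_1,\dots,S_g)$ conditioned on an event of probability $\epsilon^g$. Its divergence from the law of $S$ given $\sigma$ is thus $g\ln(1/\epsilon)$. It follows that $I_\lambda(X;\hat S\mid\sigma,M)\le g\ln(1/\epsilon)$.

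The chain rule now gives

$$
\begin{aligned}
I_\lambda(X;\sigma|M)+g\ln(1/\epsilon)&\ge I_\lambda(X;\hat S|M)\\
&\ge\sum_jI_\lambda(X_{B_j};\hat S_j\mid M,\hat S_{<j})\\
&\ge\sum_j\big[H_\lambda(X_{B_j}\mid M,\hat S_{<j})-\ln(nK_t)\big].
\end{aligned}\tag{15}
$$

The last line holds because $X_{B_j}\in\hat S_j$ and $|\hat S_j|\le nK_t$.

It remains to remove $\hat S_{<j}$ from the conditioning. Let $\delta_{\lambda,j}$ be the total variation distance, under $\mathrm P_\lambda$, between the laws of $(\sigma,X_{B_j},M,\hat S_{<j})$ and $(\sigma,X_{B_j},M,S_{<j})$. Let $X'$ be a conditionally independent copy of $X$ given $(\sigma,X_{B_j})$ under $\mathrm P_\lambda$.

Given $(\sigma,X_{B_j},M)$, the density of the law of $\hat S_{<j}$ with respect to that of $S_{<j}$ is the average over $X$ of

$$\prod_{i<j}\epsilon^{-1}\mathbf 1\{X_{B_i}\in S_i\}.$$

The second moment of this density is the conditional expectation of $\epsilon^{-\#\{i<j:\,X_{B_i}=X'_{B_i}\}}$. The Cauchy–Schwarz inequality therefore gives

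$$\delta_{\lambda,j}^2\le\epsilon^{-r}\sum_{i<j}\mathrm P_\lambda(X_{B_i}=X'_{B_i}).$$

For $i<j$ put $P_\sigma(b,b')=\mathrm P(\Lambda=\lambda,\,X_{B_j}=b,\,X_{B_i}=b'\mid\sigma)$. If this is positive, then by (b) the first variables of $b$ and $b'$ are distinct and nonadjacent in $\Gamma_{t+1}$. Hence $P_\sigma(b,b')\le r^2/(nD_{t+1})$. By (a), at most $nK_t$ values of $b$ occur. Consequently

$$p_\lambda\mathrm P_\lambda(X_{B_i}=X'_{B_i})=\mathbb E\sum_b\frac{\sum_{b'}P_\sigma(b,b')^2}{\sum_{b'}P_\sigma(b,b')}\le\frac{r^2K_t}{D_{t+1}}.$$

By the choice of $D_{t+1}$, we get $p_\lambda\delta_{\lambda,j}^2\le r^3K_t\epsilon=r^3/L^2$. In particular $p_\lambda\delta_{\lambda,j}=O(1/L)$.

Couple $S_{<j}$ and $\hat S_{<j}$, keeping $(\sigma,X_{B_j},M)$ the same, so that they differ with probability $\delta_{\lambda,j}$. The variable $X_{B_j}$ takes $n^{O(1)}$ values. Conditioning on the indicator of disagreement gives

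$$H_\lambda(X_{B_j}\mid M,S_{<j})\le H_\lambda(X_{B_j}\mid M,\hat S_{<j})+\ln2+O(L\delta_{\lambda,j}).$$

After multiplication by $p_\lambda$, the error here is $O(1)$. Finally, by (10),

$$\sum_\lambda p_\lambda\sum_j\big[H_\lambda(X_{B_j}|M)-H_\lambda(X_{B_j}\mid M,S_{<j})\big]\le r\,I(X;R\mid M,\Lambda)=O(1).$$

Average (15) over $\lambda$ and insert these two estimates. Since $\ln K_t$ and $\ln(1/\epsilon_t)$ are $O(\ln L)$, we obtain (14).

**Step 5: conclusion.** The variables $X$ and $M$ are independent given $(\sigma,\Lambda)$, and $H(\Lambda)=O(1)$. So (14) gives

$$H(X|\sigma)\le H(X\mid\sigma,M,\Lambda)+O(1)\le H(X\mid M,\Lambda)-\Delta+O(\ln L).$$

By (10) and (11), $H(\sigma)/m\le\Delta/l+O(1)$. Substituting both bounds in (8), we find that $\frac1m\ln\sum_GZ_\Psi(G)$ is at most

$$\sum_{\lambda=(t,\pi)}p_\lambda\Big[\mathbb E_\lambda\ln\Psi(\sigma_V)+H_\lambda(X|M)-\theta\sum_{B\in\pi}H_\lambda(X_B|M)+\theta|\pi|\ln n\Big]+O(\ln L).$$

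For each $\lambda$ and each value of $M$, apply Lemma 2.2 to the function $1\otimes\Psi$ on $([n]\times Q)^r$. It bounds the first three terms in the bracket by $\ln\|\Psi\|_\pi+\frac rl\ln n$. By (3), $\frac1m\ln|\mathbb G(n,l,r)|=r\ln n+O(1)$. Therefore

$$\frac1m\ln\mathbb E[Z_\Psi(G)]\le\max_\pi\big[\ln\|\Psi\|_\pi-\theta(r-|\pi|)\ln n\big]+O(\ln\ln n).$$

Since $m\theta(r-|\pi|)=c_\pi n$, this is Theorem 2.3. □
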